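# Log-Concave Sampling With Sublinearly Many Proximal Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samplers for non-smooth log-concave distributions often compute a proximal point in every step, usually by an inner iteration. We ask whether proximal points can achieve something that subgradients cannot. For every isotropic log-concave distribution on $\mathbb R^d$, including the uniform distribution on any isotropic convex body, we turn a warm start into a sample with total variation error $\delta$ using $d^{1-1/250}\operatorname{polylog}(d/\delta)$ proximal points in expectation. For well-scaled strongly convex potentials, $d^{1-1/1500}\operatorname{polylog}(d/\delta)$ proximal points suffice without a warm start. In both settings, every method based on values and subgradients needs $\Omega(d/\log d)$ queries. Our scheme is a non-reversible particle dynamics in which the derivative of the proximal mapping stops the motion towards many nearby constraints at once. The proximal points may be inexact, but the tolerance must be very small.

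**Keywords.** Log-Concave Sampling, Proximal Mapping, Oracle Complexity, Hypocoercivity

**MSC codes.** 65C05, 65C40, 68Q25, 52A23

## 1 Introduction

Sparsity priors and hard constraints lead to log-concave densities with non-smooth potentials. Proximal Langevin methods [24, 26] handle such potentials through their proximal mappings, which often have to be computed iteratively. Ehrhardt, Kuger and Schönlieb [13] bounded the bias caused by stopping this inner iteration early, and raised the problem of balancing its cost against the number of sampling steps.

Their analysis leads to a more basic question. For an $M$-Lipschitz potential, one subgradient step of size $\gamma$ is already an inexact proximal point in their sense, with tolerance $2\gamma M^2$. Its contribution to their bound has the same order as the worst-case discretization error. Subgradient Langevin schemes do come with comparable guarantees [15]. So can accurate proximal points reduce the number of steps needed to sample a general log-concave distribution?

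We show that they can. Subgradient methods need nearly $d$ queries, while a polynomially smaller number of proximal points suffices. No smoothness, Lipschitz continuity or separability is assumed.

Section 2 states the problem and constructs the sampler. Section 3 proves the upper bounds, and Section 4 proves the lower bound for subgradient methods.

### 1.1 Related Work

From a warm start, isotropic log-concave distributions can be sampled with $\tilde O(d^2)$ function values [17]. Projection oracles are used in [4, 8], with bounds that are at least quadratic in $d$. Dynamics that reflect at the boundary relax at a ballistic rate [12], which has been exploited for oracle algorithms in [20]. Such dynamics process constraints one collision at a time.

Sublinear bounds are known for smooth, well-conditioned potentials [6, 23]. They are also known when an oracle can already *sample* from Gaussian restrictions of the non-smooth term [19]. We know of no $o(d)$ bound for sampling general log-concave targets with a proximal or projection oracle.

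The closest algorithm is the proximal bouncy particle sampler of Chen, Chewi, Lu and Zhang [6] for smooth targets. From it we take the reflected auxiliary point and the use of bounces [3] to correct a reference gradient. The mixing proof follows the modified norm method of [9], and the annealing in Theorem 3.12 is in the spirit of [7]. Lemma 3.3 adapts the bounded weight technique of complex analysis [5, 10]. Freezing nearly tight constraints, and finding faces by projecting a Gaussian vector, are ideas from discrepancy theory [21, 25].

### 1.2 Contributions

We prove sublinear sampling bounds from a warm start (Theorem 3.7) and, under strong convexity, from the mode (Theorem 3.12). Together with Theorem 4.1 they give a polynomial separation between proximal and subgradient oracles. The main new object is a random matrix, obtained from the proximal mapping, that removes most of the gradient of the potential but hardly affects the slow modes of the distribution.

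These are results on the number of oracle calls in exact arithmetic. The exponents are not optimized, and the scheme is not proposed for practical use.

## 2 A Sampling Algorithm Preconditioned by the Proximal Mapping

### 2.1 Problem Formulation

Let $d\ge2$ and let $V:\mathbb R^d\to\mathbb R\cup\{\infty\}$ be convex and lower semicontinuous with $0<\int e^{-V}<\infty$. The target is $\mu^*\propto e^{-V}$. A law $\mu_0$ is *$W$-warm* if $\mu_0\le W\mu^*$. The letter $\xi$, with or without decorations, denotes independent standard Gaussian vectors. The letter $C$ denotes absolute constants.

**Assumption 2.1.** There are $x_0\in\mathbb R^d$ and $r>0$ with $\mathbb P(V(x_0+r\xi)\le\inf V+2d)\ge1/2$.

**Assumption 2.2.** For some $\kappa\ge1$ and all locally Lipschitz $f$, we have $\operatorname{Var}_{\mu^*}f\le\kappa r^2\int|\nabla f|^2d\mu^*$.

The first assumption says that noise of size $r$ per pixel costs a bounded amount of energy per pixel. The algorithm knows $r$, $\kappa$ and $W$, but not $x_0$.

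**Example 2.3.** Every isotropic log-concave $\mu^*$ satisfies both assumptions with $\kappa\le C\log^3d$. Let $X\sim\mu^*$ and $K=\{V\le\inf V+2d\}$. It is classical that $V(0)\le\mathbb EV(X)\le\inf V+d$. By convexity, the gauge of $K$ obeys $\|x\|_K\le\max\{1,(V(x)-\inf V)/d\}$, so $\mathbb E\|X\|_K\le2$. The Poincaré constant is at most $C\log d$ [16], and $\mathbb E\|\xi\|_K\le C\log d\;\mathbb E\|X\|_K$ by [2, Theorem 1.5]. Thus we can take $x_0=0$ and $r=1/(C\log d)$.

We access $V$ through the inexact proximal points used in [13].

**Definition 2.4.** A *call* with input $y\in\mathbb R^d$, $s>0$ and tolerance $\epsilon$ returns $V(y)$, a point $z$ with $(y-z)/s\in\partial_\epsilon V(z)$, and $V(z)$.

The Moreau envelope $V_s(y)=\min_z\{V(z)+|y-z|^2/(2s)\}$ is convex, lies below $V$ and has the same infimum. Its gradient $(y-\operatorname{prox}_{sV}y)/s$ is $1/s$-Lipschitz, and $(V_t)_s=V_{t+s}$. One call determines $V_s(y)$ up to $\epsilon$ and $\operatorname{prox}_{sV}y$ up to $\sqrt{2s\epsilon}$.

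From now on we rescale so that $r=1$. We call $U$ *admissible* if it is convex, $\nabla U$ is $d^2$-Lipschitz, $U$ satisfies Assumption 2.1 with $r=1$, and $\nu\propto e^{-U}$ has Poincaré constant at most $C\kappa$. The dynamics below targets such a $\nu$. The main case is $U=V_{1/d^2}$.

### 2.2 Existing Schemes and the Linear Barrier

Consider a cube of side length 2 in an unknown orientation. A typical point lies at distance about $1/d$ from the boundary. A random walk that rarely leaves the cube therefore needs about $d^2$ steps. A billiard trajectory with Gaussian velocity crosses the cube in unit time, but collides about $d$ times on the way.

To do better, we must avoid most collisions without identifying the facets involved. Projection can do this. Its Jacobian at a point outside the cube annihilates the normals of all violated facets, and it can be applied to a vector with two projections. We therefore look for an evaluation point at which almost all nearby facets, and few others, are violated.

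### 2.3 A Freezing Matrix From Proximal Points

Fix the parameters
$$g=d^{1/125},\quad \tau=g^{25}/d,\quad \ell=g\tau,\quad \gamma_0=4\tau^2,\quad \gamma=12g^6\tau^2,\quad B=\lceil g^{18}\rceil,\quad \Gamma=g^{112}.$$
For convex $F$ with $1/\gamma$-Lipschitz gradient, define the deconvolution
$$F^\sharp(y)=\max_p\Big\{F(y+p)-\frac{|p|^2}{2(\gamma-\gamma_0)}\Big\}.$$
The maximizing point $a_F(y)=y+p$ is the fixed point of $a\mapsto y+(\gamma-\gamma_0)\nabla F(a)$. This map is a contraction with ratio $1-1/(3g^6)$. Hence, for every $a$,
$$|a_F(y)-a|\le3g^6\,|y+(\gamma-\gamma_0)\nabla F(a)-a|.\tag{2.1}$$
The function $F^\sharp\ge F$ is convex, and its gradient $\nabla F\circ a_F$ is $1/\gamma_0$-Lipschitz. The operation $F\mapsto F^\sharp$ is convex and commutes with translations. Keeping $p$ fixed in the maximum shows that, if $F_1$ is $C^2$ and $F-F_1$ is convex, then
$$\nabla^2F^\sharp(y)\succeq\nabla^2F_1(a_F(y))\quad\text{for a.e. }y.\tag{2.2}$$

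Let $\Phi=U_\gamma$. Since $\Phi=(U_{\gamma_0})_{\gamma-\gamma_0}$, we have $\Phi^\sharp=U_{\gamma_0}$. Put
$$\bar\Phi(a)=\mathbb E\,\Phi(a+\ell\xi),\qquad \hat\Phi(a)=\frac1B\sum_{i=1}^B\Phi(a+\ell\xi_i),\qquad \hat a=a_{\hat\Phi}(y).$$
The point $\hat a$ is chosen so that $\operatorname{prox}_{\gamma U}(\hat a+\ell\xi)$ has mean close to $y$. If $y$ is within $\tau\ll\ell$ of a wall, this forces the proximal point to stay at the wall for most $\xi$. The matrix
$$Q^0=\gamma\nabla^2\Phi(\hat a+\ell\xi)=I-\nabla\operatorname{prox}_{\gamma U}(\hat a+\ell\xi)$$
exists almost surely and satisfies $0\preceq Q^0\preceq I$. We mollify it slightly so that difference quotients can approximate it.

**Definition 2.5.** Fix $\rho\in(0,1/2)$ and let $\ell_j=\ell\rho^j$. Draw $\xi_1,\dots,\xi_B,\xi$ and a uniform index $j\in\{1,\dots,\lceil\rho^{-2}\rceil\}$. A *freezing matrix at $y$* is
$$Q=\mathbb E_{\xi'}\,\gamma\nabla^2\Phi\Big(\hat a+\sqrt{\ell^2-\ell_j^2}\,\xi+\ell_j\xi'\Big).$$
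We write $J=I-Q$.

Thus $Q$ is a conditional expectation of $Q^0$. The value of $\rho$ matters only in Lemma 3.10.

### 2.4 The Proposed Sampling Scheme

The state consists of a position $x$, a guide $u$, an anchor $y$, a velocity $v$ and a matrix $Q$. Write $\alpha=(x-u)/\tau$ and $\beta=(u-y)/\tau$. Let $\Pi$ be the law under which $x\sim\nu$ and $\alpha,\beta,v\sim N(0,I)$ are independent, and $Q$ is a freezing matrix at $y$. Define
$$c=\nabla U_{\gamma_0}(y),\qquad b=J(\nabla U(x)-c)-Q\alpha/\tau,\qquad R=\sqrt{|b|^2+\Gamma^2}.$$
For a scalar mark $v_0\sim N(0,1)$, let $v_b=(\langle v,b\rangle+\Gamma v_0)/R$. This is the component of $(v,v_0)$ along $(b,\Gamma)$.

Between jumps, $y$ and $Q$ are constant and
$$\dot x=Jv,\qquad\dot u=v,\qquad\dot v=-\beta/\tau-Jc.\tag{2.3}$$
There are five kinds of jumps.

* **(J1)** At rate $R(v_b)_+$, integrated over the law of the mark, replace $v$ by $v-2v_bb/R$. We call this a *bounce*.
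* **(J2)** At rate $\Gamma$, draw $v_0,v'\sim N(0,1)$ and replace $v$ by $v+(v'-v_b)b/R$.
* **(J3)** At rate $\Gamma$, set $x'=x+\xi/d$ and redraw $x$ from the density proportional to $\exp(-U(x)-|x-u|^2/(2\tau^2)-d^2|x-x'|^2/2)$.
* **(J4)** At rate 1, redraw $(u,y,v,Q)$ from $\Pi$ given $x$.
* **(J5)** At each multiple of $\tau$, replace $y$ by $2u-y$ and draw a new freezing matrix there.

> **Algorithm 1.** Input: a starting point $X_0$ and a time $T\in\tau\mathbb N$.
>
> Set $U=V_{1/d^2}$ and $x=X_0$. Draw the other variables as in (J4). Then repeat the following round.
> 1. Run the process for time $T$, and apply (J3) once more.
> 2. With probability $e^{U(x)-V(x)}$, output $x$ and stop.

## 3 Convergence Theory

We show that $J$ makes bounces rare (Lemma 3.6) without slowing down the mixing (Lemmas 3.5 and 3.8).

Let $\Lambda=C_0\log(2d\kappa W/\delta)$, where the absolute constant $C_0$ is chosen last. We write $A\lesssim A'$ for $A\le C\Lambda^CA'$. A quantity is *negligible*, and is denoted by $\eta$, if it is at most $C(d\kappa W)^Ce^{-\Lambda/C}$.

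For a random variable, $X=O_\psi(a)$ means $\|X\|_{L^k}\le Cka$ for all $k\ge1$. This property is preserved by averages and conditional expectations. It implies $|X|\le C\Lambda a$ except with negligible probability. If $\mathbb Ee^X\le e^{Ca}$ with $a\ge1$, then $X_+=O_\psi(a)$.

### 3.1 Auxiliary Results on Moreau Envelopes

**Lemma 3.1.** *If $V$ satisfies Assumption 2.1 with $r=1$, then $\int e^{-V_s}\le4e^{5\sqrt s\,d}\int e^{-V}$ for all $s>0$.*

*Proof.* Take $x_0=0$ and $\inf V=0$. Set $K=\{V\le2d\}$ and $\sigma=\sqrt{2s}$. Fix $y$, and let $z=\operatorname{prox}_{sV}y$ and $n=(y-z)/\sigma$. A Gaussian shift and the Cauchy–Schwarz inequality give
$$\mathbb P(\xi+n\in K)\ge\mathbb P(\xi\in K)^2e^{-|n|^2}\ge\tfrac14e^{-|n|^2}.$$
On this event, convexity gives $V((y+\sigma\xi)/(1+\sigma))\le V(z)+2\sigma d$. Since $V(z)+|n|^2=V_s(y)$, we get
$$\mathbb E\,e^{-V((y+\sigma\xi)/(1+\sigma))}\ge\tfrac14e^{-2\sigma d}e^{-V_s(y)}.$$
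The left side integrates over $y$ to $(1+\sigma)^d\int e^{-V}$. ∎

In the rest of this section, $U$ is admissible.

**Lemma 3.2.** *Let $X\sim\nu$ and $Y=X+\sigma\xi$ with $\sigma\ge0$.*

1. *If $s\ge\max\{2\sigma^2,d^{-2}\}$, then $U_s(Y)-U(X)=O_\psi(\sqrt s\,d)$ and $|\nabla U_s(Y)|^2=O_\psi(d/\sqrt s)$.*
2. *If $\nabla U$ is $1/t$-Lipschitz and $t\ge\max\{\sigma^2/2,d^{-2}\}$, then $|\nabla U(Y)|^2=O_\psi(d/\sqrt t)$. In particular, $|\nabla U(X)|^2=O_\psi(d^2)$.*
3. *If $\sigma\ge1/d$, then $\mathbb E[\nabla U(X)|Y]=(Y-\mathbb E[X|Y])/\sigma^2$ has squared norm $O_\psi(d/\sigma)$.*

*Proof.* (1) Put $A_s=\int e^{-U_s}/\int e^{-U}$. Lemma 3.1 gives $A_s\le e^{C\sqrt sd}$, and direct integration gives $\mathbb Ee^{U(X)-U_s(Y)}=A_s$. With $q=\nabla U_s(y)$, the subgradient inequality at $\operatorname{prox}_{sU}y$ reads
$$U(x)\ge U_s(y)+\langle q,x-y\rangle+s|q|^2/2.$$
Since $s\ge2\sigma^2$, it follows that $\mathbb Ee^{-2U(y+\sigma\xi)}\le e^{-2U_s(y)}$. Therefore $\mathbb Ee^{U_s(Y)-U(X)}\le A_s$, which proves the first bound. The second follows from $s|\nabla U_s|^2/4\le U_s-U_{2s}$, a consequence of the $1/s$-Lipschitz continuity of $\nabla U_s$.

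(2) Since $\nabla U_s(y)=\nabla U(y-s\nabla U_s(y))$, we have $|\nabla U|\le(1+s/t)|\nabla U_s|$. Take $s=4t$.

(3) The identity is an integration by parts. Let $e^{-\tilde U}=e^{-U}*N(0,\sigma^2I)$ and $s=2\sigma^2$. Then $\mathbb Ee^{\tilde U(Y)-U_s(Y)}=A_s$. Relative entropy with respect to a Gaussian controls the shift of the mean, so (1) gives
$$\frac{|Y-\mathbb E[X|Y]|^2}{2\sigma^2}\le\operatorname{KL}\big(\operatorname{Law}(X|Y),N(Y,\sigma^2I)\big)=\tilde U(Y)-\mathbb E[U(X)|Y]=O_\psi(\sigma d).\qquad∎$$

Let $L=\Delta-\langle\nabla U,\nabla\rangle$. A *test function* is $\phi=(1-L)^{-1}\bar f$ with $|\bar f|\le CW$, and we write $w=\nabla\phi$. For convex $U$, the semigroup gradient bound and Bochner's formula [1] give
$$\|w\|_\infty\le CW,\qquad\|\nabla^2\phi\|\le\|L\phi\|.$$
Here and below, $\|\cdot\|$ is the $L^2$ norm, with the Hilbert–Schmidt norm on matrices.

The next lemma says that $w$ avoids the directions of large curvature of *every* convex function close to $U$.

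**Lemma 3.3.** *Let $\Psi$ be convex with $d^2$-Lipschitz gradient, and let $m\ge1$. Every test function satisfies*
$$\int\Big(\frac{\langle w,\nabla^2\Psi\,w\rangle}{m}+\frac{\langle\nabla\Psi-\nabla U,w\rangle^2}{m^2}\Big)d\nu\le C\|L\phi\|^2+CW^2\int_{\{|\Psi-U|>m\}}\big(d^2+|\nabla\Psi-\nabla U|^2\big)d\nu.$$

*Proof.* Put $\zeta=(\Psi-U)/m$. Let $\Theta$ be a bounded $C^2$ function with bounded derivatives that equals $(\zeta+2)^2/100$ on $[-1,1]$. Bochner's formula for the potential $U+\Theta(\zeta)$ extends to $\phi$ by cutting off and mollifying. It gives
$$\int\Big\langle w,\Big[\big(1-\tfrac{\Theta'}m\big)\nabla^2U+\tfrac{\Theta'}m\nabla^2\Psi+\Theta''\nabla\zeta\nabla\zeta^T\Big]w\Big\rangle e^{-\Theta}d\nu\le\int\big(L\phi-\Theta'\langle\nabla\zeta,w\rangle\big)^2e^{-\Theta}d\nu.$$
Bound the square by $2(L\phi)^2+2\Theta'^2\langle\nabla\zeta,w\rangle^2$. On $\{|\zeta|\le1\}$ we have $0.02\le\Theta'\le0.06$ and $\Theta''-2\Theta'^2\ge0.01$, so the last term is absorbed on the left. On the complement, every term involving $w$ is at most $CW^2(d^2+|\nabla\Psi-\nabla U|^2)$ in absolute value. ∎

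### 3.2 Auxiliary Results on the Freezing Matrix

Expectations now refer to $\Pi$ and to the random numbers in Definition 2.5. Note that $y-x\sim N(0,2\tau^2I)$ is independent of $x$.

**Lemma 3.4.** *We have $|c|^2=O_\psi(d^2/g^{25})$ and $|Q^{1/2}\alpha|^2+|Q^{1/2}\beta|^2=O_\psi(g^{44})$.*

*Proof.* Lemma 3.2(1) gives the first claim. For $k\in\{0,1,2\}$ it also gives
$$\Phi(y+k\ell\xi)-U(x)=O_\psi(g^{28}),\qquad\gamma|\nabla\Phi(y+k\ell\xi)|^2=O_\psi(g^{28}).\tag{3.1}$$
By (2.1) with $a=y$,
$$|\hat a-y|^2/\gamma=O_\psi(g^{40}).\tag{3.2}$$
Since $\nabla\Phi$ is $1/\gamma$-Lipschitz, (3.1) remains true with $\hat a$ in place of $y$ and $g^{40}$ in place of $g^{28}$.

The map $n(\xi)=(\gamma/\ell)\nabla\Phi(\hat a+\ell\xi)$ is monotone and Lipschitz, with Jacobian $Q^0$. The change of variables $\xi\mapsto\xi+n(\xi)$ yields
$$\mathbb E\big[\det(I+Q^0)\,e^{-\langle\xi,n\rangle-|n|^2/2}\big]=1.$$
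Since $\gamma/\ell^2=12g^4$, we have $|n|^2=O_\psi(g^{44})$. By convexity,
$$\langle\xi,n\rangle\le\frac{\gamma}{\ell^2}\big(\Phi(\hat a+2\ell\xi)-\Phi(\hat a+\ell\xi)\big)=O_\psi(g^{44}).$$
Also $\log\det(I+Q^0)\ge\frac12\operatorname{tr}Q^0$. So $\operatorname{tr}Q^0$, and hence $\operatorname{tr}Q$, is $O_\psi(g^{44})$.

Given $(y,Q)$, the pair $(\alpha,\beta)$ is 1-strongly log-concave. Its covariance is therefore at most $I$, and it has Gaussian concentration. Both components have mean $-\tau\mathbb E[\nabla U(x)|y]$, whose squared norm is $O_\psi(g^{25})$ by Lemma 3.2(3). Apply concentration to the 1-Lipschitz functions $|Q^{1/2}\alpha|$ and $|Q^{1/2}\beta|$. ∎

**Lemma 3.5.** *Every test function satisfies*
$$d^2\,\mathbb E\langle w(x),Qw(x)\rangle+\mathbb E\langle b,w(x)\rangle^2\lesssim\Gamma\|L\phi\|^2+\eta.\tag{3.3}$$

*Proof.* We have $\mathbb E\langle w,Qw\rangle=\gamma\,\mathbb E\langle w,\nabla^2\bar\Phi(\hat a)w\rangle$. To compare this with the Hessian of a convex function of $x$, set
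$$F=(1-\lambda)\hat\Phi+\lambda\bar\Phi,\qquad\lambda=1/(C\Lambda^2g^{28}).$$
By (2.1), (3.1) and (3.2),
$$|a_F(y)-\hat a|\le3g^6\gamma\lambda\,|\nabla\bar\Phi(\hat a)-\nabla\hat\Phi(\hat a)|=\lambda\ell\,O_\psi(g^{28}).$$
This is at most $\ell/\Lambda$ except with negligible probability. For such a shift, the likelihood ratio of $N(\hat a,\ell^2I)$ to $N(a_F(y),\ell^2I)$ is at most $C$ outside a set of negligible probability. Using $0\preceq\gamma\nabla^2\Phi\preceq I$ and then (2.2), we obtain
$$\mathbb E\langle w,Qw\rangle\le C\gamma\,\mathbb E\langle w,\nabla^2\bar\Phi(a_F(y))w\rangle+\eta\le\frac{C\gamma}\lambda\,\mathbb E\langle w,\nabla^2F^\sharp(y)w\rangle+\eta.$$

Next we show that $F^\sharp(y)-U(x)=O_\psi(g^{28})$. The lower bound follows from $F^\sharp\ge F$ and (3.1). For the upper bound, convexity of $F\mapsto F^\sharp$ bounds $F^\sharp(y)$ by an average of terms $U_{\gamma_0}(y+\ell\xi)$. For $s=6\ell^2$ we have
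$$U_{\gamma_0}\le U_s+s^2|\nabla U_s|^2/(2\gamma_0),$$
and Lemma 3.2(1) gives the claim.

Fix $y-x$ and $\xi_1,\dots,\xi_B$. Apply Lemma 3.3 to $x\mapsto F^\sharp(y)$ with $m=C\Lambda g^{28}$, and then average. The error term is negligible, because the exceptional set has negligible probability and the gradients have polynomially bounded moments. Thus
$$d^2\,\mathbb E\langle w,Qw\rangle\lesssim d^2\gamma g^{56}\|L\phi\|^2+\eta=12\Gamma\|L\phi\|^2+\eta.$$

Finally, write
$$\langle b,w\rangle=\langle\nabla U(x)-c,w\rangle-\big\langle Q^{1/2}(\nabla U(x)-c+\alpha/\tau),\,Q^{1/2}w\big\rangle.$$
Lemma 3.3 for $x\mapsto U_{\gamma_0}(y)$, with $m=C\Lambda g^{25}$, shows that the first term has second moment $\lesssim g^{50}\|L\phi\|^2+\eta$. In the second term, the left vector has squared norm $O_\psi(d^2)$ by Lemmas 3.2 and 3.4. Its second moment is therefore $\lesssim d^2\,\mathbb E\langle w,Qw\rangle+\eta$. ∎

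The gradient $\nabla U(x)$ may have length of order $d$. The next lemma is the source of the speed-up.

**Lemma 3.6.** *We have $\mathbb E|J\nabla U(x)|^2\lesssim d^2/g$.*

*Proof.* **Step 1: the averaged problem.** Define
$$\Psi=\bar\Phi^\sharp,\quad a^*=a_{\bar\Phi}(y),\quad q=\nabla\Psi(y),\quad\bar Q=\gamma\nabla^2\bar\Phi(a^*),\quad z^*=\operatorname{prox}_{\gamma U}(a^*+\ell\xi).$$
Then $\mathbb E_\xi z^*=y-\gamma_0q$ and
$$\Psi(y)=\mathbb E_\xi\Big[U(z^*)+\frac\gamma2|\nabla\Phi(a^*+\ell\xi)|^2\Big]-\frac{\gamma-\gamma_0}2|q|^2.$$
Jensen's inequality gives the first two inequalities in
$$U_{2\gamma_0}(y)+\tau^2|q|^2\le\mathbb E_\xi U(z^*)+2\tau^2|q|^2\le\Psi(y)\le U_{\gamma_0}(y)+g^{-4}\operatorname{tr}\bar Q.\tag{3.4}$$
The last follows from $\Phi^\sharp=U_{\gamma_0}$ and
$$\bar\Phi(a)-\Phi(a)\le\mathbb E\langle\nabla\Phi(a+\ell\xi),\ell\xi\rangle=\ell^2\Delta\bar\Phi(a).$$

To bound $\operatorname{tr}\bar Q$, let $s=g^4\tau$ and $Y=x+s\xi''$. The law of $x$ given $Y$ is $s^{-2}$-strongly log-concave; call its mean $\bar x$. By [14, Corollary 2.4], it has a symmetric Stein kernel $S$ with $0\preceq S\preceq s^2I$. That is, for smooth Lipschitz vector fields $H$,
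$$\mathbb E[\langle x-\bar x,H(x)\rangle|Y]=\mathbb E[\operatorname{tr}(S\nabla H(x))|Y].$$
We have $0\preceq\bar Q\preceq I$, and $\bar Q\preceq\gamma\nabla^2\Psi(y)$ by (2.2). Hence
$$s^2\operatorname{tr}\bar Q\le\operatorname{tr}(s^2I-S)+\gamma\operatorname{tr}(S\nabla^2\Psi(y)).$$
The first trace has expectation $s^2d-\mathbb E|x-\bar x|^2=\mathbb E|Y-\bar x|^2$, which is at most $Cs^3d$ by Lemma 3.2(3). With $y-x$ held fixed in the Stein identity, the second trace has expectation
$$\mathbb E\langle x-\bar x,q\rangle=\mathbb E\langle Y-\bar x,q\rangle\le C\sqrt{s^3d}\,\|q\|.$$
Consequently,
$$\mathbb E\operatorname{tr}\bar Q\le Cg^4\big(\tau d+\sqrt{\tau d}\;\tau\|q\|\big).$$
Insert this into the expectation of (3.4). By Lemma 3.2(1), both envelopes there have mean within $C\tau d$ of $\mathbb EU(x)$. We conclude that
$$\|q\|^2\le Cd/\tau,\qquad\mathbb E\operatorname{tr}\bar Q\le Cg^4\tau d,\qquad\mathbb EU(z^*)\le\mathbb EU(x)+C\tau d.\tag{3.5}$$

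**Step 2: the empirical problem.** By the Gaussian Poincaré inequality, $\gamma\nabla\Phi(a^*+\ell\xi)$ has total variance at most $\ell^2\operatorname{tr}\bar Q$ given $y$. So (2.1) and (3.5) yield
$$\mathbb E|\hat a-a^*|^2\le9g^{12}\ell^2\,\mathbb E\operatorname{tr}\bar Q/B\le C\tau^3d.$$
Let $z=\operatorname{prox}_{\gamma U}(\hat a+\ell\xi)$. Then $|z-z^*|\le|\hat a-a^*|$ and $\nabla U(z)=\nabla\Phi(\hat a+\ell\xi)$. The preceding bounds and convexity of $U$ give
$$\|\nabla U(z)\|^2\le Cd/\tau,\qquad\|\mathbb E[z|y]-y\|^2\le C\tau^3d,\qquad\mathbb EU(z)\le\mathbb EU(x)+C\tau d.$$

Consider the Bregman distance
$$D=U(z)-U(x)-\langle\nabla U(x),z-x\rangle\ge0.$$
The variables $x$ and $z$ are independent given $y$, and $\mathbb E\langle\nabla U(x),y-x\rangle=0$. By Lemma 3.2(3),
$$\mathbb ED\le C\tau d+\big\|\mathbb E[\nabla U(x)|y]\big\|\,\big\|\mathbb E[z|y]-y\big\|\le C\tau d.$$

**Step 3: integration by parts.** Write $p=\nabla U(x)$, which is independent of $\xi$. Two Gaussian integrations by parts in $\xi$ give
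$$\begin{aligned}\ell\,\mathbb E\langle p,Jp\rangle&=\mathbb E[\langle p,\xi\rangle\langle p,z-x\rangle]=\mathbb E[\langle p,\xi\rangle(U(z)-D)]\\&=\ell\,\mathbb E\langle p,(I-Q^0)\nabla U(z)\rangle-\mathbb E[\langle p,\xi\rangle D].\end{aligned}$$
The first term is at most $C\ell d\sqrt{d/\tau}$. For the second, $\langle p,\xi\rangle=O_\psi(d)$, and $D\le d^2|z-x|^2/2$ has polynomially bounded moments. So this term is $\lesssim d\,\mathbb ED+\eta\lesssim\tau d^2$. Divide by $\ell=g\tau$ and use $J^2\preceq J$. ∎

### 3.3 Nonasymptotic Convergence

**Theorem 3.7 (Warm start).** *Let Assumptions 2.1 and 2.2 hold, let $X_0$ be $W$-warm, and let $\delta\in(0,1)$. For a tolerance $\epsilon>0$ depending only on $(d,\kappa,W,\delta)$, Algorithm 1 can be implemented so that its output is within total variation distance $\delta$ of $\mu^*$, with an expected number of calls at most*
$$C\,W\kappa\,d^{1-1/250}\log^C(2d\kappa W/\delta).$$
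*For isotropic log-concave $\mu^*$ and bounded $W$, this is $d^{1-1/250}\operatorname{polylog}(d/\delta)$.*

The proof needs three more lemmas, on mixing, cost and inexactness. The first holds for any $\tau\in[1/d,1]$, any $\Gamma\in[1,d^2]$, any Lipschitz function $c(y)$, and any rule for drawing $0\preceq Q\preceq I$ given $y$.

**Lemma 3.8.** *The process preserves $\Pi$. If (3.3) holds, there is $T\in\tau\mathbb N$ with $T\lesssim\kappa$ such that every initial density $0\le f_0\le CW$ relative to $\Pi$ is, at time $T$, within negligible $L^2(\Pi)$ distance of its mean.*

*Proof.* **Invariance.** Jumps (J2)–(J5) preserve $\Pi$ by construction. Given $(y,Q)$, the flow (2.3) preserves volume. It changes the energy $U(x)+(|\alpha|^2+|\beta|^2+|v|^2)/2$ at rate $\langle v,b\rangle$. So the flow contributes $\mathbb E[\langle v,b\rangle f]$ to the mean of the generator applied to $f$. The bounces contribute
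$$\mathbb E\big[R((v_b)_--(v_b)_+)f\big]=-\mathbb E[\langle v,b\rangle f].$$
A bounce increases $|v|^2$ by at most $v_0^2$, and the rates grow at most quadratically, so there is no explosion. Invariance follows as for the bouncy particle sampler [11].

**Dissipation.** Let $f=f_t$ be the density at time $t$ minus its mean, and let $\bar f=\mathbb E[f|x]$. Then $|f|\le CW$. The Markov operators $P_2,P_3,P_4$ of (J2)–(J4) are self-adjoint. Put
$$\mathcal S=\Gamma(I-P_2)+\Gamma(I-P_3)+(I-P_4),\qquad\mathcal E=\langle f,\mathcal Sf\rangle\ge\|f-\bar f\|^2.$$
The rest of the evolution contracts $L^2(\Pi)$, and $\mathcal S$ is bounded. Hence $\frac d{dt}\|f\|^2\le-2\mathcal E$ in the sense of distributions.

**The corrector.** Let $\vartheta$ increase linearly from $-1/2$ to $1/2$ on each interval $[k\tau,(k+1)\tau)$. Define the momentum
$$p=\cos\vartheta\,v+\sin\vartheta\,\beta.$$
It is unchanged by (J5), where $\vartheta$ and $\beta$ both change sign. Along the flow, $\dot p=-\cos\vartheta\,Jc$. Under $\Pi$ it is standard Gaussian and independent of $x$. Define
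$$\phi=(1-L)^{-1}\bar f,\quad\chi=\langle w(x),p\rangle,\quad\mathcal C=\langle f,\chi\rangle,\quad\mathcal N^2=\|w\|^2+\|L\phi\|^2=-\langle\bar f,L\phi\rangle.$$
Then $|\mathcal C|\le\|f\|^2$. The Poincaré inequality gives $\|\bar f\|^2\le C\kappa\mathcal N^2$.

We differentiate $\mathcal C$ using Dynkin's formula. This formula extends from smooth compactly supported $\phi$ to the domain of $L$ because $f$ is bounded. First consider the time dependence of $\phi$. For any $\varphi\in H^1(\nu)$,
$$\Big|\frac d{dt}\langle\bar f,\varphi\rangle\Big|=\big|\mathbb E[f\langle Jv,\nabla\varphi\rangle]-\Gamma\langle f,(I-P_3)\varphi\rangle\big|\le2\sqrt{\mathcal E}\,\|\nabla\varphi\|.$$
Here we used $\mathbb E[Jv|x]=0$ and the Poincaré constant $d^{-2}$ of the density in (J3). Thus $\|\partial_tw\|\le2\sqrt{\mathcal E}$. Since $\mathbb E[p|x]=0$, the time dependence of $\phi$ contributes at most $2\mathcal E$ to $\dot{\mathcal C}$.

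For fixed $\phi$, the flow and the bounces act on $\chi$ as
$$\langle p,\nabla^2\phi\,Jv\rangle-\cos\vartheta\,\big(\langle w,Jc\rangle+2\mathbb E_{v_0}[(v_b)_+^2]\langle b,w\rangle\big)=\cos\vartheta\,(L\phi+r_2+r_3)+r_4,$$
where
$$\begin{aligned}r_2&=\mathbb E_{v_0}[1-2(v_b)_+^2]\,\langle b,w\rangle,\\ r_3&=\langle Qw,\nabla U(x)+\alpha/\tau\rangle-\operatorname{tr}(Q\nabla^2\phi),\\ r_4&=\langle p,\nabla^2\phi\,Jv\rangle-\cos\vartheta\operatorname{tr}(J\nabla^2\phi).\end{aligned}$$
Each $r_i$ is controlled by the dissipation of jump (J$i$).

The factor $1-2(v_b)_+^2$ has mean zero and variance 5 when the component $v_b$ is resampled. Hence
$$\langle f,r_2\rangle^2\le5(\mathcal E/\Gamma)\,\mathbb E\langle b,w\rangle^2.$$

Adding $d^2\langle Qw,x-x'\rangle$ to $r_3$, with $x'$ as in (J3), does not change its pairing with $f$. The sum is minus the weighted divergence of $Qw$ for the density in (J3). It therefore has conditional mean zero, and its second moment is
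$$\mathbb E\operatorname{tr}\big((Q\nabla^2\phi)^2\big)+\mathbb E\big\langle Qw,\big(\nabla^2U+(\tau^{-2}+d^2)I\big)Qw\big\rangle.$$
Hence
$$\langle f,r_3\rangle^2\le(\mathcal E/\Gamma)\big(\|\nabla^2\phi\|^2+3d^2\,\mathbb E|Qw|^2\big).$$

The term $r_4$ has mean zero given $x$. Integrating first in $v$, and using that $\beta$ is independent of $x$, gives $\|r_4\|^2\le2\|\nabla^2\phi\|^2$. Hence
$$\langle f,r_4\rangle^2\le2\mathcal E\|\nabla^2\phi\|^2.$$

The last contribution to $\dot{\mathcal C}$ is $-\langle f,\mathcal S\chi\rangle\le\sqrt{\mathcal E\langle\chi,\mathcal S\chi\rangle}$. The three parts of $\mathcal S$ give
$$\langle\chi,\mathcal S\chi\rangle\le\mathbb E\langle b,w\rangle^2/\Gamma+\Gamma d^{-2}\|\nabla^2\phi\|^2+\|w\|^2.$$

**Conclusion.** By (3.3), all four error terms are $\lesssim\sqrt{\mathcal E}(\mathcal N+\eta)$. Since $\cos\vartheta\ge3/4$, there is $K$ with $2\le K\lesssim1$ such that
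$$\dot{\mathcal C}\le-\mathcal N^2/2+K\mathcal E+\eta.$$
The functional $\mathcal H=\|f\|^2+\mathcal C/K$ is comparable to $\|f\|^2$ and does not increase at (J5). It satisfies
$$\dot{\mathcal H}\le-\mathcal E-\frac{\mathcal N^2}{2K}+\eta\le-\frac{\mathcal H}{CK\kappa}+\eta.$$
Take $T$ of order $K\kappa\Lambda$. ∎

An *operation* is an exact evaluation of $U$, of an envelope $U_s$, of one of their gradients, or of a product of $Q$ with a vector.

**Lemma 3.9.** *Started from $\Pi$, the process can be simulated up to time $1\le T\lesssim\kappa$, with negligible total variation error, using $\lesssim Td/\sqrt g$ operations in expectation.*

*Proof.* **Freezing matrices.** We compute $\hat a$ by $Cg^6\Lambda$ fixed point iterations of cost $B$ each. The remaining error is negligible. Gaussian noise of size at least $\ell/2$ is then added, so the law of $Q$ changes negligibly. The cost per unit time is $\lesssim g^{24}/\tau=d/g$.

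**Jump (J3).** The density is proportional to $\exp(-U(x)-|x-\tilde x|^2/(2s))$ with $s\le d^{-2}$. Under $\Pi$, the center $\tilde x$ has law $\nu*N(0,sI)$. As in [18], let $z=\operatorname{prox}_{sU}\tilde x$, propose $x\sim N(z,sI)$, and accept with probability
$$\exp\big(-U(x)+U(z)+\langle\nabla U(z),x-z\rangle\big).$$
The acceptance probability is $e^{U_s(\tilde x)}(e^{-U}*N(0,sI))(\tilde x)$. By Lemma 3.1, the expected number of trials is $\int e^{-U_s}/\int e^{-U}\le C$.

**Number of jumps.** By Lemmas 3.4 and 3.6, the expected number of jumps per unit time is at most
$$\mathbb E|b|+3\Gamma+1+1/\tau\lesssim d/\sqrt g.$$

**Locating the bounces.** The bounce rate is small only on average, so we use convexity to obtain local upper bounds. Along the flow,
$$x_{t+s}-x_t=\tau\sin(s/\tau)\,\dot x_t+\tau^2(1-\cos(s/\tau))\,\ddot x_t,\qquad\ddot x=-J\beta/\tau-J^2c.\tag{3.6}$$
Put $\omega_1=\langle\nabla U(x),\dot x\rangle$ and
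$$\omega_2=\langle\nabla U(x),\ddot x\rangle=-\langle\nabla U(x),\beta\rangle/\tau+\langle\nabla U(x),Q\beta/\tau-J^2c\rangle.$$
Lemmas 3.2 and 3.4 give
$$\omega_1=O_\psi(d),\qquad\omega_2=O_\psi(d^2/g^3),\qquad Rv_b-\omega_1=O_\psi(d/g^3).$$
We can thus choose powers of two $h_0\le h_1\le\tau/2$, with $1/h_0\lesssim d$ and $1/h_1\lesssim d/g^{3/2}$, such that
$$|\omega_1|\le1/h_0,\qquad|\omega_2|\le1/h_1^2,\qquad|Rv_b-\omega_1|\le1/h_1\tag{3.7}$$
except with negligible probability. The expected number of bounces at which (3.7) fails is negligible as well.

For $h\le h_1$, let $x^+$ be the position that the flow would reach at time $t+2h$ without jumps. Define
$$\mathcal T_h=|U(x^+)-U(x_t)|+h|\omega_1(t)|+h^2|\omega_2(t)|.$$
For $s\in[t,t+h]$ before the next jump, convexity and (3.6) give
$$\langle\nabla U(x_s),x^+-x_s\rangle\le U(x^+)-U(x_t)-\langle\nabla U(x_t),x_s-x_t\rangle\le\mathcal T_h.$$
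Expand $x^+-x_s$ by (3.6). If $\mathcal T_h\le2$ and (3.7) holds at time $s$, then $\omega_1(s)\le8/h$. So the bounce rate is at most $9/h$.

The simulation proceeds in steps. At time $t$, it takes the largest dyadic $h\in(h_0,h_1]$ such that $t\in h\mathbb Z$ and $\mathcal T_h$ lies below an independent uniform threshold in $[1,2]$. If there is none, it sets $h=h_0$. It then thins a Poisson process of rate $9/h$ until the next multiple of $h$ or the next jump. Each step costs $\lesssim1$ operations in expectation.

It remains to count the steps. If there is no jump in $[t,t+2h]$, then $|U(x^+)-U(x_t)|\le\int_t^{t+2h}|\omega_1|$. By stationarity and Markov's inequality, the expected number of dyadic intervals of length $h$ that fail the test is at most a constant times
$$\mathbb E\#\{\text{jumps}\}+T\big(\mathbb E|\omega_1|+h\,\mathbb E|\omega_2|\big)\lesssim Td/\sqrt g.$$
Here we used $\mathbb E|\omega_1|\le\mathbb E|J\nabla U(x)|$ and Lemma 3.6. Every step with $h<h_1$ either starts or ends at a jump, or has a dyadic parent interval that contains a jump or failed the test. There are $\lesssim1$ scales, so the expected number of steps is $\lesssim T/h_1+Td/\sqrt g$. ∎

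**Lemma 3.10.** *Implement Algorithm 1 as in Lemma 3.9 and stop it after $N$ operations. For every $\delta'>0$, there are $\rho$ and $\epsilon$, independent of $V$, with the following property. Each operation can be replaced by at most two calls of tolerance $\epsilon$ so that, under a suitable coupling, the output and the number of operations are unchanged with probability at least $1-\delta'$.*

*Proof.* Values and gradients are obtained to any accuracy from one call. For products with $Q$, let $n=\gamma\nabla\Phi$ and $n_j=n*N(0,\ell_j^2I)$. Let $o_j$ be a Brownian motion started at $\hat a$ and observed at time $\ell^2-\ell_j^2$. Then $Q_j=\nabla n_j(o_j)$ is a martingale, bounded by $\sqrt d$ in Hilbert–Schmidt norm. For the uniform index $j$ of Definition 2.5, we have $Q=Q_j$ and
$$\mathbb E\|Q_{j+2}-Q_j\|_{HS}^2\le2d\rho^2.$$

Given a unit vector $e$, draw a fresh $o_{j+2}$ conditionally on $o_j$ and return
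$$\big(n(o_{j+2}+\ell_{j+1}e)-n(o_{j+2})\big)/\ell_{j+1}.$$
Since $|n-n_{j+2}|\le\sqrt d\,\ell_{j+2}$, this is within $2\sqrt d\rho$ of $\int_0^1\nabla n_{j+2}(o_{j+2}+s\ell_{j+1}e)e\,ds$. Each shift in this integral changes the conditional law of $o_{j+2}$ by at most $C\rho$ in total variation. The conditional mean distance from $Qe$ is therefore at most
$$C\sqrt d\rho+\mathbb E\big[\|Q_{j+2}-Q_j\|_{HS}\,\big|\,j,o_j\big].$$
This bound has expectation at most $C\sqrt d\rho$. It does not depend on $e$, so it covers adaptively chosen vectors. Hence all $N$ operations can be made arbitrarily accurate with arbitrarily high probability, uniformly in $V$.

Now couple the exact and approximate runs. Couple the Gaussian points $o_j$, and the Gaussian proposals in (J3), maximally. Use common random numbers elsewhere. The runs use only differences of values of $U$, Lipschitz gradients, products with $Q$, the flow, and velocity updates with $R\ge1$. With arbitrarily high probability, all gradients, velocities and displacements are bounded by a constant independent of $V$. On that event, each of these finitely many maps has a Lipschitz constant independent of $V$.

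Every branching compares a computed number with an independent uniform variable. By induction over the operations, the probability that a branching differs or a maximal coupling fails tends to zero with the errors, uniformly in $V$. Each output test directly follows a move (J3), so both runs evaluate $V$ at, and output, the same point. ∎

*Proof of Theorem 3.7.* Let $U=V_{1/d^2}$. Lemma 3.1 gives $\mu^*\le4e^5\nu$, so their total variation distance is at most $1-e^{-5}/4$. Log-concave measures whose total variation distance is bounded away from 1 have comparable Cheeger constants, and hence comparable Poincaré constants [22, Theorem 5.5]. Thus $U$ is admissible.

At the start of each round, the sub-probability law of the runs that have not stopped has density at most $CW$ relative to $\Pi$. By Lemmas 3.5 and 3.8, it is negligibly close to a multiple of $\Pi$ at the end of the round. Under $\Pi$, the output test succeeds with probability at least $e^{-5}/4$, and the accepted point has law $\mu^*$. So $C\Lambda$ rounds leave a negligible error.

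In each round, the law of the path is at most $CW$ times the stationary one. By Lemma 3.9, the expected cost is at most some
$$\bar N\lesssim W\kappa d/\sqrt g=W\kappa d^{1-1/250}.$$
Stop the run after $2\bar N/\delta$ operations, which adds an error of at most $\delta/2$. Then apply Lemma 3.10 with negligible $\delta'$. For $C_0$ large, all exceptional events together have probability at most $\delta/2$. They add at most $C\bar N$ to the expected cost. ∎

**Remark 3.11.** The tolerance supplied by Lemma 3.10 is far smaller than any inverse polynomial in $d$. A general convex function may have structure on every scale, and the difference quotients must find a scale on which the proximal mapping is nearly affine. We do not know whether sublinear complexity is possible with inverse polynomial tolerance.

Under strong convexity, which is the main setting of [13], the warm start can be removed.

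**Theorem 3.12 (Cold start).** *Let $V$ satisfy Assumption 2.1 and be $1/(\kappa r^2)$-strongly convex, with $\kappa\ge1$. Given its minimizer $x^*$, one can sample from $\mu^*$ up to total variation distance $\delta$ with an expected number of calls at most*
$$C\kappa\,d^{1-1/1500}\log^C(2d\kappa/\delta).$$
*The tolerance depends only on $(d,\kappa,\delta)$.*

*Proof.* We anneal along $\nu_t=e^{-V_t}/Z_t$. Throughout, $W$ is an absolute constant.

**Step 1: smoother potentials are cheaper.** Let $U$ be admissible with $1/t$-Lipschitz gradient, where $d^{-2}\le t\le1$. Put $m=\sqrt t\,d$ and run the process with
$$Q=0,\qquad c=\nabla U(y),\qquad\tau=m^{3/5}/d,\qquad\Gamma=m^{2/5}.$$
By Lemma 3.2(2), both $\tau^2|\nabla U(x)|^2$ and $\tau^2|\nabla U(y)|^2$ are $O_\psi(m^{1/5})$. Given $x$, the vector $y-x$ is a centered Gaussian. Given $y$, it is $(2\tau^2)^{-1}$-strongly log-concave with mean $2\tau^2\mathbb E[\nabla U(x)|y]$. So both $\langle\nabla U(x),y-x\rangle$ and $\langle\nabla U(y),y-x\rangle$ are $O_\psi(m^{1/5})$.

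The difference $U(y)-U(x)$ lies between these two numbers. Lemma 3.3, applied to $x\mapsto U(y)$, therefore gives (3.3). Cocoercivity gives
$$|b|^2\le\langle b,x-y\rangle/t=O_\psi(\tau^{-2}).$$
Since $\Gamma\le1/\tau$, the bounces can be thinned at a constant rate $\lesssim1/\tau$. By Lemma 3.8, sampling $\nu$ from a warm start costs $\lesssim\kappa dm^{-3/5}$ operations.

Now let $m=d\min\{1,\sqrt t\}$ for any $t\ge d^{-2}$. The function $V_t$ is $1/(\kappa+t)$-strongly convex, so it is admissible for $t\le1$. For $t>1$, the function $V_t(\sqrt t\,\cdot)$ has 1-Lipschitz gradient and is admissible. Using the better of the two samplers, we can sample $\nu_t$ from a warm start at cost
$$\lesssim\kappa\min\{dm^{-3/5},\,d^{1-1/250}\}.\tag{3.8}$$

**Step 2: the schedule.** The function $V_t(x)$ is jointly convex in $(x,t)$, so $\log Z_t$ is concave by Prékopa's theorem. We claim that $t\,\partial_t\log Z_t\le Cm$. For $t\le1$ this follows from concavity and Lemma 3.1. For $t>1$ it follows from
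$$\partial_t\log Z_t=\tfrac12\int|\nabla V_t|^2d\nu_t=\tfrac12\int\Delta V_t\,d\nu_t\le\frac d{2t}.$$

Put $\theta=1/(2\Lambda\sqrt m)$, $t'=t/(1+\theta)$ and $t''=t/(1-\Lambda\theta)$. Since $V_t$ is concave in $1/t$, we have $(\Lambda+1)V_t-\Lambda V_{t'}\ge V_{t''}$. Hence
$$\int\Big(\frac{d\nu_t}{d\nu_{t'}}\Big)^\Lambda d\nu_t\le\frac{Z_{t''}Z_{t'}^\Lambda}{Z_t^{\Lambda+1}}\le\exp\big((t''+\Lambda t'-(\Lambda+1)t)\,\partial_t\log Z_t\big)\le e^{C\Lambda^2\theta^2m}\le C.$$
By Markov's inequality, $\nu_t$ is negligibly close to a $C$-warm start for $\nu_{t'}$. The same holds for smaller $\theta$.

**Step 3: total cost.** Start at $t=\kappa d$. Comparing $V_t$ with two quadratics shows that $N(x^*,tI)\le2\nu_t$. Decrease $t$ to $d^{-2}$ by Step 2, sampling each $\nu_t$ to negligible error. Each of the $\lesssim1$ halvings of $t$ takes $\lesssim\sqrt m$ stages. By (3.8), its cost is
$$\lesssim\kappa\min\{dm^{-1/10},\,m^{1/2}d^{1-1/250}\}\le\kappa d^{1-1/1500}.$$
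Finish with Algorithm 1, whose analysis needs warmness only relative to $\nu_{1/d^2}$. The cap on the number of operations and the passage to inexact calls are as in Theorem 3.7. ∎

## 4 Comparison With Subgradient Methods

A *subgradient query* at $x$ returns $V(x)$ and one element of $\partial V(x)$. For an orthogonal matrix $O$ with columns $o_i$, let
$$V_O(x)=\tfrac12|x|^2+d^2\big(\|O^Tx\|_\infty-1\big)_+.$$
This potential is 1-strongly convex with minimizer 0. It satisfies our assumptions with $\kappa\le C\log d$, and its distribution is isotropic up to a scalar. So Theorems 3.7 and 3.12 both apply. A counting argument for a hidden rotation shows that subgradient methods cannot match them.

**Theorem 4.1.** *Suppose a randomized algorithm, for every $O$ and every 4-warm starting law, makes at most $n$ subgradient queries in expectation and outputs a point within total variation distance $1/100$ of $\mu^*\propto e^{-V_O}$. Then $n\ge d/(C\log d)$ for all large $d$.*

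*Proof.* Let $k=\lceil100n\rceil$. We may assume $k\le d/200$. Draw $O$ uniformly and $X_0\sim\mu^*$. Let $X_1$ be the output, and put $w^j=O^TX_j$.

Dilating the cube shows that $\mu^*$ has mass at most $1/d$ outside $O[-1,1]^d$. Up to this error, $w^0$ has independent standard normal coordinates conditioned on $[-1,1]$. For large $d$,
$$\mathbb P(|w_i^0|\le\tfrac14)\ge0.28,\qquad\mathbb P(|w_i^0|\ge\tfrac34)\ge0.19.$$
Call $w$ *typical* if $\|w\|_\infty\le1$ and $0.28d\le|w|^2\le0.3d$. Then $w^0$ is typical with probability $1-o(1)$.

Conditioning on $|w_i^0|\le1/4$ gives a 4-warm start. Hence, for each $i$,
$$\mathbb P(|w_i^0|\le\tfrac14,\ |w_i^1|\ge\tfrac34)\ge0.28\cdot0.18>0.05.$$
With probability at least $0.04$, this event therefore holds for at least $d/100$ indices. With probability at least $0.01$, in addition, both vectors are typical and at most $k$ queries are made.

Choose the oracle to use the first maximizing coordinate. Each answer is then determined by the query and either the symbol "inside" or a signed index $\pm i$ together with $o_i$. Let $S$ be the set of revealed indices. Let $w^\perp$ be the component of $w^1$ orthogonal to
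$$E=\operatorname{span}(w^0,\ e_i:i\in S).$$
On the event above, $w^\perp=(w^1-\theta w^0)\mathbf 1_{S^c}$ with $|\theta|\le2$. Its coordinates are bounded by 3, and at least $d/200$ of them have modulus at least $1/4$. Thus
$$w^\perp\ne0,\qquad\|w^\perp\|_\infty\le200\,|w^\perp|/\sqrt d.\tag{4.1}$$

Now fix the internal randomness, a typical $w^0$, and one of the at most $(2d+2)^k$ sequences of symbols. Run the algorithm with the answers prescribed by this sequence, whether or not they are correct. Its output depends on $O$ only through $O|_E$. Given $O|_E$, the vector $w^\perp$ is therefore zero or has a uniform direction in $E^\perp$.

That direction is the direction of $\zeta-\langle\zeta,e\rangle e$. Here $\zeta$ is standard Gaussian on $\mathbb R^{S^c}$, and $e$ is the unit vector along $w^0\mathbf 1_{S^c}$, so $\|e\|_\infty\le2/\sqrt d$. If $|\zeta|\le2\sqrt d$, then (4.1) forces $\|\zeta\|_\infty\le404$. So (4.1) has probability at most $2e^{-d/C}$. A union bound gives
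$$0.01\le2(2d+2)^ke^{-d/C},$$
and hence $k\ge d/(C\log d)$. ∎

## 5 Conclusion

Isotropic log-concave distributions can be sampled from a warm start with polynomially fewer than $d$ proximal points. Well-scaled strongly log-concave distributions can be sampled in this way from their mode. Subgradient methods need nearly $d$ queries in both cases, so accurate proximal points give a provable advantage for non-smooth sampling.

Two questions remain open. One is the optimal exponent of $d$. The other is whether the advantage survives at the moderate tolerances that make the inexact method of [13] practical.

## References

[1] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[2] P. Bizeul, B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511.

[3] A. Bouchard-Côté, S. J. Vollmer, A. Doucet. The bouncy particle sampler: a nonreversible rejection-free Markov chain Monte Carlo method. *J. Amer. Statist. Assoc.* 113, 2018.

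[4] S. Bubeck, R. Eldan, J. Lehec. Sampling from a log-concave distribution with projected Langevin Monte Carlo. *Discrete Comput. Geom.* 59, 2018.

[5] D. Catlin. Global regularity of the $\bar\partial$-Neumann problem. *Proc. Sympos. Pure Math.* 41, 1984.

[6] F. Chen, S. Chewi, J. Lu, M. S. Zhang. Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. arXiv:2609.06905.

[7] B. Cousins, S. Vempala. Gaussian cooling and $O^*(n^3)$ algorithms for volume and Gaussian volume. *SIAM J. Comput.* 47, 2018.

[8] T. Dang, J. Liang. Oracle-based uniform sampling from convex bodies. arXiv:2510.02983.

[9] J. Dolbeault, C. Mouhot, C. Schmeiser. Hypocoercivity for linear kinetic equations conserving mass. *Trans. Amer. Math. Soc.* 367, 2015.

[10] H. Donnelly, C. Fefferman. $L^2$-cohomology and index theorem for the Bergman metric. *Ann. of Math.* 118, 1983.

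[11] A. Durmus, A. Guillin, P. Monmarché. Piecewise deterministic Markov processes and their invariant measures. *Ann. Inst. H. Poincaré Probab. Statist.* 57, 2021.

[12] A. Eberle, F. Lörler. Space-time divergence lemmas and optimal non-reversible lifts of diffusions on Riemannian manifolds with boundary. arXiv:2412.16710.

[13] M. J. Ehrhardt, L. Kuger, C.-B. Schönlieb. Proximal Langevin sampling with inexact proximal mapping. arXiv:2306.17737.

[14] M. Fathi. Stein kernels and moment maps. *Ann. Probab.* 47, 2019.

[15] A. Habring, M. Holler, T. Pock. Subgradient Langevin methods for sampling from nonsmooth potentials. *SIAM J. Math. Data Sci.* 6, 2024.

[16] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inven. Anal.*, 2023.

[17] Y. Kook, S. S. Vempala. A unified complexity bound for logconcave sampling. arXiv:2606.12694.

[18] Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.

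[19] L. Liu, S. Chewi. A proximal gradient algorithm for composite log-concave sampling. arXiv:2605.12461.

[20] Y. P. Liu, R. Peng, A. Stepin, C. Tang. Near-optimal oracle bounds for isotropic rounding. arXiv:2610.06706.

[21] S. Lovett, R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.* 44, 2015.

[22] E. Milman. On the role of convexity in isoperimetry, spectral gap and concentration. *Invent. Math.* 177, 2009.

[23] OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, September 2026.

[24] M. Pereyra. Proximal Markov chain Monte Carlo algorithms. *Stat. Comput.* 26, 2016.

[25] T. Rothvoss. Constructive discrepancy minimization for convex sets. *SIAM J. Comput.* 46, 2017.

[26] A. Salim, P. Richtárik. Primal dual interpretation of the proximal stochastic gradient Langevin algorithm. *NeurIPS*, 2020.
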